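# On the Hardness of Learning a Disc with Membership Queries

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper concerns exact learning with membership queries (Angluin, 1988). The learner asks for the labels of points of its choice and must identify an unknown target from a known concept class. It can be slow for two reasons: it may need many labels, or it may need much computation to choose and interpret a few of them.

**Query Complexity and Hardness.** Suppose the target is a disc centred at the origin, and the learner may query integer points with $n$-bit coordinates. Only the radius is unknown. The concepts are nested, so binary search identifies the target with $2n$ queries. One might expect the computation to be easy too, especially since arbitrary halfplanes on such a grid can be learned in polynomial time (Hegedűs, 1994). We show that it is NP-hard.

**Computational Hardness.** Assuming one-way functions, Servedio and Gortler (2004) gave a class that needs few queries but has no efficient learner. Bhattamishra (2026, Thms. 3.2 and 3.3) gave a simpler construction, and a version that assumes only $\mathrm{NP}\not\subseteq\mathrm{RP}$. His concepts are built for the purpose: one part of the domain displays a hard instance, and another checks its solutions. He asked whether any class of independent interest behaves this way.

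The closest answer we know concerns monotone functions that have both a small DNF and a small CNF. They have polynomial query complexity, and learning them is equivalent to monotone dualization (Bioch and Ibaraki, 1995). Kobayashi, Kurita and Wasa (2026) recently ruled out polynomial time for dualization under the Exponential Time Hypothesis (ETH). However, quasi-polynomial time suffices (Fredman and Khachiyan, 1996), so this example is not expected to be NP-hard.

Other worst-case results have a different scope. Aizenstein et al. (1998) restrict the form of the hypothesis. Blanc et al. (2025) trade samples against time for classes that are efficiently learnable from polynomially many samples.

**Result.** We answer Bhattamishra's question under the weakest possible assumption.

> *Concentric discs on the integer grid have VC dimension one and can be learned with $2n$ membership queries. They can be exactly learned in probabilistic polynomial time, with hypotheses of any form, if and only if $\mathrm{NP}=\mathrm{RP}$* (Prop. 3.1 and Thm. 3.2).

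We then strengthen the earlier theorems in two more ways.

- *The gap can be essentially as large as possible.* Bounded-size independent sets of a hidden hypergraph of constant rank need only polynomially many queries. Under the randomised Strong ETH, as the rank grows, the time needed to learn them approaches the $2^n$ cost of querying the whole domain (Thm. 3.5).
- *The hardness can survive counterexamples and approximation.* There is a class, learnable with $2n$ membership queries, that is as hard as the class of all Boolean circuits when the learner also has equivalence queries or need only approximate the target (Thm. 3.6). Bhattamishra's classes become easy once a single equivalence query is allowed.

**Approach.** To tell squared radius $R$ from squared radius $R-1$, a learner must query a grid point on the circle $x^2+y^2=R$. If $R$ is a product of norms of Gaussian primes, each integer point on this circle arises by conjugating some of the primes and multiplying them together. Its angle is therefore a signed sum of the angles of the primes.

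We choose primes whose angles encode an instance of Partition. We choose their lengths so that the circle meets the grid only in short arcs near the diagonals. A grid point on the circle then exists exactly when some signed sum of the input numbers vanishes.

This adapts the argument that detecting a divisor in a given interval is NP-hard, which Arora and Barak (2009, notes to Ch. 2) attribute to Alon and Kilian. That argument adds logarithms of primes, whereas ours adds angles. NP-hardness for quadratic equations in two variables goes back to Manders and Adleman (1978), who treated $ax^2+by=c$.

**LLMs.** The proofs and text of this paper were produced by a language model.

## 2 Background and Preliminaries

### 2.1 Exact learning with membership queries

Let $C=\bigcup_n C_n$, where $C_n\subseteq\{0,1\}^{\mathcal X_n}$. A learner receives $1^n$ and oracle access to a target $c^\star\in C_n$. It *exactly learns* $C$ if, for every target, it outputs a description of a function equal to $c^\star$ with probability at least $2/3$. It is *efficient* if it runs in time $\mathrm{poly}(n)$. Until Section 3.5, hypotheses may be written in any fixed language, even one that cannot be evaluated efficiently.

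The following lemma isolates the coupling argument of Bhattamishra (2026).

**Lemma 2.1.** *Suppose $\mathcal A$ exactly learns $C$, and let $c\ne c'$ belong to $C_n$. With probability at least $1/3$, a run of $\mathcal A$ with oracle $c$ queries a point at which $c$ and $c'$ differ.*

*Proof.* Run $\mathcal A$ on both targets with the same random bits. Both runs are correct with probability at least $1/3$. In that event their outputs differ, so their transcripts differ. The first difference is the answer to a query made in both runs. □

### 2.2 Number-theoretic background: Gaussian primes

We identify $(x,y)\in\mathbb Z^2$ with the Gaussian integer $z=x+iy$, whose *norm* is $|z|^2$. The ring $\mathbb Z[i]$ has unique factorisation, and its units are $\pm1,\pm i$.

A Gaussian integer off the axes is prime exactly when its norm is a prime number. One on an axis is prime exactly when its absolute value is a prime congruent to $3$ modulo $4$. Gaussian primality is therefore decidable in polynomial time (Agrawal et al., 2004). We also need the following standard fact.

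**Lemma 2.2.** *Let $g_1,\dots,g_k$ be Gaussian primes, not necessarily distinct. The Gaussian integers of norm $\prod_j|g_j|^2$ are exactly the products $u\,h_1\cdots h_k$, where $u$ is a unit and $h_j\in\{g_j,\overline{g_j}\}$.*

*Proof.* All these products have the stated norm. Conversely, if $z$ has that norm, then $g_k$ divides $z\bar z$. Hence $g_k$ or $\overline{g_k}$ divides $z$. Divide by it and use induction. An element of norm $1$ is a unit. □

Our only analytic input is the following quantitative form of Hecke's equidistribution theorem.

**Theorem 2.3** (Kubilius, 1950)**.** *There is an absolute constant $b>0$ such that, uniformly for $0\le\alpha<\beta\le\pi/2$ and $Y\ge2$, the number of Gaussian primes $g$ with $|g|^2\le Y$ and $\alpha\le\arg g\le\beta$ is*

$$\frac{2(\beta-\alpha)}{\pi}\int_2^Y\frac{dv}{\ln v}+O\!\left(Ye^{-b\sqrt{\ln Y}}\right).$$

It lets us prescribe the leading bits of both coordinates of a prime.

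**Lemma 2.4.** *There is an absolute integer constant $K\ge1$ and a randomised algorithm with the following behaviour. Its input is an integer $t\ge3$ and a number $w\in\mathbb Q(i)$ with $|w-1|\le1/4$ and $\operatorname{Im}w\ge0$. Put $\ell=Kt^2$ and $L=2^\ell$. In time polynomial in $t$ and the length of $w$, it either reports failure or returns a Gaussian prime $g$ with*

$$|g/L-w|\le2^{-t}.$$

*It returns a prime with probability $\Omega(1/\ell)$.*

*Proof.* Put $\eta=2^{-t}$ and consider the region

$$|w|<|z|/L\le|w|+\eta/4,\qquad \arg w\le\arg z\le\arg w+\eta/4.$$

It lies in the first quadrant, and its points satisfy $|z/L-w|\le\eta/4+|w|\eta/4\le\eta$. Its two squared radii lie between $L^2/2$ and $2L^2$ and differ by at least $3\eta L^2/8$.

Apply Theorem 2.3 at both radii and subtract. Since $\ln(L^2/2)\ge\ell$, the number of primes in the region is at least

$$c_1\eta^2L^2/\ell-c_2L^2e^{-b\sqrt\ell},$$

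where $c_1,c_2>0$ are absolute constants. The ratio of the second term to the first is $(c_2/c_1)Kt^2\,4^te^{-b\sqrt K\,t}$. For a large enough constant $K$, this is at most $1/2$ for all $t\ge3$.

The algorithm draws a random Gaussian integer from the axis-parallel square of side $2\eta L$ centred at $Lw$. It then tests primality and the distance condition. The square contains the region and has at most $(2\eta L+1)^2\le9\eta^2L^2$ integer points. So the test passes with probability $\Omega(1/\ell)$. □

## 3 A Natural Concept Class That Is Hard to Learn

We first define the class of discs and determine its query complexity. Section 3.3 proves the main result. Sections 3.4 and 3.5 give the two further strengthenings.

### 3.1 The Concept Class $C^{\mathrm{disc}}$

**Instance Space.** The instances are the points of the grid

$$\mathcal X_n=\{(x,y)\in\mathbb Z^2:\ |x|,|y|<2^n\}.$$

**Concept Class.** For each integer $R\ge0$, define $\mathsf{disc}_R:\mathcal X_n\to\{0,1\}$ by

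$$\mathsf{disc}_R(x,y)=\mathbf 1[x^2+y^2\le R],$$

and let $C_n^{\mathrm{disc}}=\{\mathsf{disc}_R:R\ge0\}$. These concepts are nested, so the class has VC dimension one.

### 3.2 Linear Query Complexity

**Proposition 3.1.** *With unbounded computation, $C_n^{\mathrm{disc}}$ can be exactly learned using $\lceil\log_2|C_n^{\mathrm{disc}}|\rceil\le2n$ membership queries. No deterministic learner uses fewer in the worst case.*

*Proof.* Let $0=R_1<\dots<R_M$ be the distinct norms of grid points. A norm depends only on $|x|$ and $|y|$, so $M\le4^n$. The distinct concepts are $\mathsf{disc}_{R_1},\dots,\mathsf{disc}_{R_M}$. A point of norm $R_j$ is positive exactly when the target's index is at least $j$. Binary search therefore takes $\lceil\log_2M\rceil$ queries. Fewer binary answers cannot separate $M$ concepts. □

### 3.3 NP-Hardness of Exact Identification

The search above must produce grid points with prescribed norms. We show that this task is NP-hard and that no learner can avoid it.

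**Theorem 3.2.** *The class $C^{\mathrm{disc}}$ has an efficient exact membership-query learner if and only if $\mathrm{NP}=\mathrm{RP}$.*

**Approach.** We reduce from Partition, which is NP-complete (Karp, 1972). Its input is a list of positive integers $a_1,\dots,a_k$ written in binary. For $\sigma\in\{-1,1\}^k$, write $s_\sigma=\sum_j\sigma_ja_j$. The question is whether $s_\sigma=0$ for some $\sigma$. The next lemma turns such an instance into a circle.

**Lemma 3.3.** *There is a randomised polynomial-time algorithm that takes an instance of Partition with $A=\sum_ja_j$. It reports failure with probability at most $1/2$, and otherwise outputs positive integers $n=O(k\log^2(2A))$ and $R$. Whenever it outputs them, $\mathcal X_n$ contains a point of norm $R$ if and only if $s_\sigma=0$ for some $\sigma$.*

*Proof.* Set

$$\delta=\frac1{64A^2},\qquad t=\left\lceil\log_2\frac{16k}{\delta}\right\rceil,\qquad w_j=1-\frac{\delta}{2k}+i\delta a_j.$$

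Each $w_j$ meets the conditions of Lemma 2.4. Let $\ell=Kt^2$ and $L=2^\ell$. Run the algorithm of that lemma $O(\ell\log(2k))$ times for each $j$. With probability at least $1/2$, we obtain Gaussian primes $g_1,\dots,g_k$ with

$$|g_j/L-w_j|\le\frac{\delta}{16k}.$$

In that case, output

$$n=k\ell,\qquad R=2\prod_{j=1}^k|g_j|^2.$$

The bound on $n$ follows from $k\le A$. Write $N=2^n=L^k$.

We now estimate the products of the primes and their conjugates. Fix $\sigma$. Let $h_j=g_j$ if $\sigma_j=1$ and $h_j=\overline{g_j}$ otherwise, and put $z_\sigma=h_1\cdots h_k$. Then $h_j=L(1+\varepsilon_j)$, where

$$\varepsilon_j=-\frac\delta{2k}+i\delta\sigma_ja_j+e_j,\qquad |e_j|\le\frac\delta{16k}.$$

The sum $E=\sum_j|\varepsilon_j|$ satisfies $E\le\delta/2+\delta A+\delta/16\le2\delta A\le1/32$. Expanding the product gives

$$\Big|\prod_j(1+\varepsilon_j)-1-\sum_j\varepsilon_j\Big|\le e^E-1-E\le E^2\le4\delta^2A^2=\frac\delta{16}.$$

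The terms $e_j$ contribute at most another $\delta/16$. Hence

$$\frac{z_\sigma}{N}=1-\frac\delta2+i\delta s_\sigma+r_\sigma,\qquad |r_\sigma|\le\frac\delta8.\tag{1}$$

Next we list the integer points on the circle. The prime $1+i$ has norm $2$ and is a unit multiple of its conjugate. By Lemma 2.2, the Gaussian integers of norm $R$ are exactly the numbers $u(1+i)z_\sigma$, where $u$ is a unit and $\sigma\in\{-1,1\}^k$.

If $z_\sigma=p+iq$, then $(1+i)z_\sigma=(p-q)+i(p+q)$. The larger absolute value of these two coordinates is $|p|+|q|$, and multiplication by a unit does not change it. Thus $u(1+i)z_\sigma$ belongs to $\mathcal X_n$ exactly when $|p|+|q|<N$. By (1),

$$\left|\frac{|p|+|q|}{N}-\Big(1-\frac\delta2+\delta|s_\sigma|\Big)\right|\le\frac\delta4.$$

If $s_\sigma=0$, then $|p|+|q|\le(1-\delta/4)N$, and the point is in the grid. Otherwise $|s_\sigma|\ge1$, so $|p|+|q|\ge(1+\delta/4)N$, and the point is outside it. □

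*Proof of Theorem 3.2.* Suppose $\mathcal A$ is an efficient learner. Given an instance of Partition, compute $(n,R)$ by Lemma 3.3, and reject if this fails. Run $\mathcal A$ on $1^n$, answering its queries according to $\mathsf{disc}_R$. Accept if and only if it queries a grid point of norm exactly $R$. This takes polynomial time.

On a no-instance there is no such point, so we never accept. On a yes-instance, $\mathsf{disc}_R$ and $\mathsf{disc}_{R-1}$ are distinct concepts, and they differ precisely at the grid points of norm $R$. By Lemma 2.1, we accept with probability at least $\frac12\cdot\frac13$. Repetition puts Partition in RP, so $\mathrm{NP}=\mathrm{RP}$.

Conversely, suppose $\mathrm{NP}=\mathrm{RP}$. Let $R^\star<2\cdot4^n$ be the largest norm of a positive point, so that the target is $\mathsf{disc}_{R^\star}$. Given an integer $m$, polynomially many NP queries find a grid point of least norm greater than $m$, or show that none exists. We have $R^\star>m$ exactly when this point exists and is positive. Binary search on $m$ therefore finds $R^\star$ in $O(n)$ rounds. Answering the NP queries with an amplified RP algorithm gives an efficient learner. □

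**Remark.** The standard reduction maps a 3-CNF with $v$ variables and $O(v)$ clauses to a Partition instance with $k=O(v)$ and $\log A=O(v)$. This gives $n=O(v^3)$. By sparsification (Impagliazzo et al., 2001), randomised ETH therefore rules out learning $C^{\mathrm{disc}}$ in time $2^{o(n^{1/3})}$.

The hard discs extend past the sides of the grid. A slight flattening gives hard concepts that the grid does not cut at all. Let $C_n^{\mathrm{ell}}$ consist of the concentric ellipses

$$\mathbf 1\big[x^2+(1+4^{-n})y^2\le\rho\big],\qquad 0\le\rho<4^n,$$

viewed as functions on $\mathcal X_n$. Every integer point of such an ellipse belongs to $\mathcal X_n$.

**Corollary 3.4.** *The class $C^{\mathrm{ell}}$ can be learned with $2n$ membership queries, but has no efficient exact learner unless $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* The query bound follows as in Proposition 3.1. For hardness, keep the notation of Lemma 3.3 and work on $\mathcal X_{n+1}$. Put $B=4^{n+1}$ and $R'=R/2$, so that $R'=|z_\sigma|^2\le e^{2E}N^2<2N^2$. Consider the ellipses with

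$$\rho_0=R'-\frac1B,\qquad \rho_1=R'+\frac{(\delta N/2)^2}{B}.$$

On the grid, $y^2/B$ is a multiple of $1/B$ in $[0,1)$. The two ellipses therefore differ exactly at the points with $x^2+y^2=R'$ and $|y|\le\delta N/2$.

By Lemma 2.2, the points of norm $R'$ are the unit multiples of the $z_\sigma$, and all of them lie in $\mathcal X_{n+1}$. For these points, $|y|$ is $|\operatorname{Re}z_\sigma|$ or $|\operatorname{Im}z_\sigma|$. By (1), the former exceeds $N/2$. The latter is at most $\delta N/8$ if $s_\sigma=0$, and at least $7\delta N/8$ otherwise.

So the ellipses differ exactly on yes-instances. Simulate the ellipse with parameter $\rho_1$, and accept when the learner queries a point of difference. Lemma 2.1 again puts Partition in RP. □

### 3.4 Hardness matching exhaustive search

Any class over $\{0,1\}^n$ can be learned in time $2^n\mathrm{poly}(n)$ by querying every point. We give a natural class of polynomial query complexity for which this is essentially optimal.

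Fix $r\ge2$. Let $H$ be a hypergraph on $[n]=\{1,\dots,n\}$ whose edges have between $1$ and $r$ vertices. A set is *independent* if it contains no edge. For $0\le k\le n$, define

$$\mathsf{ind}_{H,k}(S)=\mathbf 1[S\text{ is independent in }H\text{ and }|S|\le k],\qquad S\subseteq[n].$$

Let $C_n^{\mathrm{ind},r}$ be the class of all these functions. For $r=2$, a concept describes which sets of items can be chosen subject to unknown pairwise conflicts and an unknown capacity.

We use two known facts, both about bounded-error randomised algorithms.

- Under randomised ETH, Independent Set on $n$-vertex graphs cannot be solved in time $2^{o(n)}$ (Impagliazzo et al., 2001).
- Under randomised Strong ETH, for every $\varepsilon\in(0,1)$ there is an $r$ such that Hitting Set, with $n$ elements and sets of size at most $r$, cannot be solved in time $(2-\varepsilon)^n\mathrm{poly}(n)$ (Cygan et al., 2016).

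**Theorem 3.5.** *The class $C^{\mathrm{ind},r}$ can be exactly learned with $O(n^r)$ membership queries. It has no efficient exact learner unless $\mathrm{NP}=\mathrm{RP}$. Under randomised ETH, it has no exact learner running in time $2^{o(n)}$. Under randomised Strong ETH, for every $\varepsilon\in(0,1)$ there is an $r$ for which it has no exact learner running in time $(2-\varepsilon)^n\mathrm{poly}(n)$.*

*Proof.* Query every set of size at most $r$, and let $H'$ consist of the negative ones. It contains every edge of $H$, and supersets of negative sets are negative. Hence the target equals $\mathsf{ind}_{H',k}$.

Find a maximum independent set $I$ of $H'$ by exhaustive search. Querying one subset of $I$ of each size reveals $k'=\min(k,|I|)$. The target equals $\mathsf{ind}_{H',k'}$.

For the lower bounds, suppose a learner runs in time $T(n)$. Given $H$ and $1\le k\le n$, simulate it with oracle $\mathsf{ind}_{H,k}$, and accept if it queries an independent set of size exactly $k$. These are precisely the points where $\mathsf{ind}_{H,k}$ and $\mathsf{ind}_{H,k-1}$ differ. By Lemma 2.1, this decides whether such a set exists, with one-sided error, in time $T(n)\mathrm{poly}(n)$. Independent Set is NP-complete, and independent sets are the complements of hitting sets, so all three lower bounds follow. □

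### 3.5 Hardness with counterexamples or approximation

Discs become easy if the learner can request counterexamples, because it can then bisect on $R$ directly. We therefore ask when a class of small query complexity stays hard in the following more generous models. In all three, the learner keeps its membership oracle, hypotheses are Boolean circuits, and the success probability must be at least $2/3$.

- **(E)** The learner must be exact, but may also ask equivalence queries. It submits any circuit, and is either told that the circuit is correct or given a point where it errs.
- **(P)** The learner also receives labelled examples from an unknown distribution. It must reach error at most $\varepsilon$ under that distribution, and its time may depend polynomially on $1/\varepsilon$.
- **(U)** This is (P) restricted to the uniform distribution.

A class of polynomial-size circuits can be hard in one of these models only if general circuits are hard in it. Here a learner for general circuits is given the number of inputs and a size bound in unary. We show that this necessary assumption is also sufficient.

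Let $n$ be a power of two. Read each string $e\in\{0,1\}^n$ as the description of a circuit $f_e:\{0,1\}^n\to\{0,1\}$. Use a standard padded encoding, so that any circuit has a description once $n$ exceeds a fixed polynomial in its size. Surplus inputs are ignored. On the Boolean cube $\{0,1,2,3\}\times\{0,1\}^n\times[n]$, define

$$\mathsf{lock}_{d,e}(\tau,x,j)=\begin{cases}f_d(x)&\tau=0,\\ e_j&\tau=1,\\ f_e(x)\,d_j&\tau=2,\\0&\tau=3.\end{cases}$$

Let $C_n^{\mathrm{lock}}$ contain these functions for all $d,e\in\{0,1\}^n$ such that $f_e$ is satisfiable. The construction combines Bhattamishra's address and witness parts with the idea of a function that releases its own description on a special input (Barak et al., 2012).

**Theorem 3.6.** *The class $C^{\mathrm{lock}}$ can be exactly learned with $2n$ membership queries. In each of the models (E), (P) and (U), it is efficiently learnable if and only if the class of all Boolean circuits is efficiently learnable in that model.*

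*Proof.* An unbounded learner reads $e$ with $n$ queries, finds an $x$ with $f_e(x)=1$, and reads $d$ from the points $(2,x,j)$. Each concept has a polynomial-size circuit, so a learner for circuits also learns $C^{\mathrm{lock}}$.

For the other direction, let $\mathcal A$ efficiently learn $C^{\mathrm{lock}}$, and let $f$ be an unknown circuit. We will use $\mathcal A$ in place of an NP oracle. Each call will either answer the NP query or learn $f$ outright.

In each model, circuits have a polynomial-time learner $\mathcal B$ that uses an NP oracle and succeeds with probability at least $9/10$. In (P) and (U), it finds a small circuit consistent with a large enough sample (Blumer et al., 1987). For (E), Bshouty et al. (1996) proved that circuits are learnable with equivalence queries and an NP oracle in randomised expected polynomial time. We stop their algorithm after ten times its expected time bound.

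Suppose $\mathcal B$ makes at most $Q$ oracle calls, each asking whether a circuit is satisfiable. Choose a polynomially bounded power of two $n$ for which $f$ and all such circuits have $n$-bit descriptions. Thus $f=f_d$ for some unknown $d$. Given a circuit $h$ on the domain of $C^{\mathrm{lock}}_n$, a *random restriction* of $h$ sets $\tau=0$ and fixes $j$ and the surplus inputs uniformly at random. The result is a hypothesis for $f$.

When $\mathcal B$ asks whether $f_e$ is satisfiable, we perform the following trial. Run $\mathcal A$ up to its time bound, with accuracy $\varepsilon/16$ in (P) and (U), and simulate $\mathsf{lock}_{d,e}$ as follows.

1. To produce a random example, draw an example for $f$ and add uniformly random $\tau$, $j$ and surplus inputs.
2. If a query or example needs the label of a point $(2,x,j)$ with $f_e(x)=1$, stop the trial and answer "satisfiable". Every other label can be computed from $e$ and the membership oracle for $f$.
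3. On an equivalence query $h$, submit a random restriction of $h$ as an equivalence query for $f$. If it is correct, output it and halt the entire algorithm. Otherwise, extend the counterexample by the values fixed in the restriction. This gives a valid counterexample to $h$.
4. If $\mathcal A$ outputs $h$, test a random restriction of $h$. If it passes, output it and halt the entire algorithm. In (E), the test is an equivalence query. In (P) and (U), it uses fresh examples to accept error at most $\varepsilon/2$ and reject error above $\varepsilon$.

An answer of "satisfiable" is always correct. Now suppose $f_e$ is satisfiable. Then $\mathsf{lock}_{d,e}$ belongs to the class, and the simulation is faithful until it is interrupted. So with probability at least $2/3$, either the trial is interrupted in step 2 or 3, or $\mathcal A$ outputs a successful hypothesis $h$.

In (E), every restriction of a successful $h$ equals $f$. In (P) and (U), a successful $h$ has error at most $\varepsilon/4$ conditioned on $\tau=0$. By Markov's inequality, its random restriction has error at most $\varepsilon/2$ with probability at least $1/2$. Provided the test fails with probability at most $1/4$, the trial thus answers "satisfiable" or halts the algorithm with probability at least $1/4$.

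For each oracle call, perform $O(\log(2Q))$ trials, and answer "unsatisfiable" if none has either outcome. The probability that any call is answered wrongly is then at most $1/10$. By Chernoff bounds, polynomially many examples make the probability that any test fails at most $1/10$. Adding the failure probability of $\mathcal B$, we learn $f$ in polynomial time with probability at least $7/10$. □

One-way functions yield pseudorandom functions (Goldreich et al., 1986; Håstad et al., 1999), which make circuits hard to learn in (U) and hence in (P). Circuits are then also hard in (E), because random examples can simulate equivalence queries (Angluin, 1988). Under the assumption of Bhattamishra's Theorem 3.2, the class $C^{\mathrm{lock}}$ is therefore hard in all three models.

## 4 Discussion

A concept class need not display a hard instance in order to be hard to learn. A disc has a single parameter, and the instance is hidden in that parameter's prime factors. At every stage some query splits the remaining concepts as evenly as possible. What an efficient learner cannot always do is find a grid point between two nearby circles.

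The three theorems concern different classes and have different limits. For discs the assumption is optimal, but the running time is not settled. Our ETH lower bound has exponent $n^{1/3}$, while scanning the columns of the grid at each step of the binary search takes time $2^n\mathrm{poly}(n)$. For independent sets the lower bound is essentially tight as the rank grows. The class $C^{\mathrm{lock}}$ stays hard in much more generous models, but it is artificial. Theorem 3.6 shows that basing such hardness on $\mathrm{NP}\not\subseteq\mathrm{RP}$, for any class of small circuits with polynomial query complexity, is equivalent to doing so for general circuits.

## References

Manindra Agrawal, Neeraj Kayal, and Nitin Saxena. PRIMES is in P. *Annals of Mathematics*, 160(2):781–793, 2004.

Howard Aizenstein, Tibor Hegedűs, Lisa Hellerstein, and Leonard Pitt. Complexity theoretic hardness results for query learning. *Computational Complexity*, 7(1):19–53, 1998.

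Dana Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

Sanjeev Arora and Boaz Barak. *Computational Complexity: A Modern Approach*. Cambridge University Press, 2009.

Boaz Barak, Oded Goldreich, Russell Impagliazzo, Steven Rudich, Amit Sahai, Salil Vadhan, and Ke Yang. On the (im)possibility of obfuscating programs. *Journal of the ACM*, 59(2), 2012.

Satwik Bhattamishra. On computational hardness in query learning. Tutorial, 2026.

Jan C. Bioch and Toshihide Ibaraki. Complexity of identification and dualization of positive Boolean functions. *Information and Computation*, 123(1):50–63, 1995.

Guy Blanc, Caleb Koch, Carmen Strassle, and Li-Yang Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.

Anselm Blumer, Andrzej Ehrenfeucht, David Haussler, and Manfred K. Warmuth. Occam's razor. *Information Processing Letters*, 24(6):377–380, 1987.

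Nader H. Bshouty, Richard Cleve, Ricard Gavaldà, Sampath Kannan, and Christino Tamon. Oracles and queries that are sufficient for exact learning. *Journal of Computer and System Sciences*, 52(3):421–433, 1996.

Marek Cygan, Holger Dell, Daniel Lokshtanov, Dániel Marx, Jesper Nederlof, Yoshio Okamoto, Ramamohan Paturi, Saket Saurabh, and Magnus Wahlström. On problems as hard as CNF-SAT. *ACM Transactions on Algorithms*, 12(3), 2016.

Michael L. Fredman and Leonid Khachiyan. On the complexity of dualization of monotone disjunctive normal forms. *Journal of Algorithms*, 21(3):618–628, 1996.

Oded Goldreich, Shafi Goldwasser, and Silvio Micali. How to construct random functions. *Journal of the ACM*, 33(4):792–807, 1986.

Johan Håstad, Russell Impagliazzo, Leonid A. Levin, and Michael Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28(4):1364–1396, 1999.

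Tibor Hegedűs. Geometrical concept learning and convex polytopes. In *Proceedings of the Seventh Annual Conference on Computational Learning Theory*, 1994.

Russell Impagliazzo, Ramamohan Paturi, and Francis Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

Richard M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103, 1972.

Yasuaki Kobayashi, Kazuhiro Kurita, and Kunihiro Wasa. An ETH-based quasipolynomial lower bound for Dualization. arXiv:2610.11473, 2026.

Jonas Kubilius. The distribution of Gaussian primes in sectors and contours (in Russian). *Leningrad. Gos. Univ. Uch. Zap. Ser. Mat. Nauk*, 137(19):40–52, 1950.

Kenneth L. Manders and Leonard Adleman. NP-complete decision problems for binary quadratics. *Journal of Computer and System Sciences*, 16(2):168–184, 1978.

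Rocco A. Servedio and Steven J. Gortler. Equivalences and separations between quantum and classical learnability. *SIAM Journal on Computing*, 33(5):1067–1092, 2004.
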